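\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem (informal)}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-modal contrastive learning finds the hypersphere on its own}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard account of contrastive learning says that optimal representations are aligned and uniform on the unit sphere. It assumes a single encoder, and it imposes the sphere by hand. CLIP uses two encoders, and Gui, Ma and Ma observed that the sphere appears even when only the average norm is fixed. We remove both assumptions. For cosine similarity, we prove the alignment--uniformity theorem for two unrelated encoders, in every dimension and at every temperature. Our main result is a sharp inequality for unnormalized encoders: for an absolute constant $K$, output dimension $d\ge K$ and temperature $\tau\le 1/(Kd)$, the population infoNCE loss reaches its least possible value exactly when the two representations coincide, have constant norm, and are uniform in direction. The order $1/d$ is optimal. It follows that unrestricted minimizers have dimension $d-1$, whatever the dimension of the shared latent variable. The proof combines an extension of the maximum diversity theorem to asymmetric kernels with a positive definite von Mises--Fisher kernel of variable temperature.
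\end{abstract}

\section{Introduction}

Given paired observations $(X,Y)$ from two modalities, CLIP \citep{radford} trains two encoders $f,g$ with values in $\R^d$ by minimizing the infoNCE loss \citep{oord}. Let $(U,V)$ be a normalized version of $(f(X),g(Y))$, and let $\E'$ be expectation over an independent copy $(U',V')$. The population loss at temperature $\tau$ is
\begin{equation}\label{eq:loss}
\calL(f,g,\tau)=-\frac2\tau\,\E\ip UV+\E\log\E' e^{\ip U{V'}/\tau}+\E\log\E' e^{\ip{U'}V/\tau}.
\end{equation}
Much of the theory of this loss starts from the picture of \citet{wang}, in which $U=V$ is uniform on the sphere $\Sph^{d-1}$. This paper asks: \emph{how much of that geometry is produced by the loss itself?}

\subsection{A motivating example: unnormalized representations become spherical}\label{sec:example}

\citet{gui} normalize only at the population level, taking $U=f(X)/\E\|f(X)\|$ and $V=g(Y)/\E\|g(Y)\|$. They train ReLU networks with $d=3$ on two Gaussian vectors that share $k^*=2$ coordinates. The temperature tends to zero, the representations align, and their estimated dimension is $2$. They interpret this as adaptation to $k^*$.

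In their Appendix~G.1 they record a further observation, which their theory does not cover: $\|U\|$ and $\|V\|$ concentrate at one, although no individual norm is constrained. This bears directly on the question of dimension. A sphere in $\R^3$ has dimension $2$, so a loss that prefers spheres would give the same answer for reasons unrelated to $k^*$. Separating the two explanations requires solving the minimization problem.

\subsection{Why existing arguments do not apply}

\paragraph{Alignment and uniformity.} \citet{wang} minimize the first term of \eqref{eq:loss} and the remaining terms separately. This works when $U$ and $V$ lie on the sphere and have the same law. With two encoders, the last two terms are minimized by antipodal constants, so the terms compete. \citet{cai} describe a resulting force that separates the two marginals, and \citet{koromilas} restrict their analysis to aligned encoders because the single-encoder bound is not available. Without the sphere, the first term alone is unbounded below.

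\paragraph{Neural collapse.} For softmax classification, constraints on average norms are known to produce equal norms when the number of classes is at most about $d$ \citep{fang,zhu}. The proofs use Jensen's inequality, which is tight because all negative pairs in a simplex have the same similarity. The population loss corresponds to infinitely many classes, where no such configuration exists. The many-class analyses of \citet{lu} and \citet{jiang} assume bounded or unit norms.

\subsection{Overview of results and contributions}

\begin{informal}
Suppose that $X$ and $Y$ share a continuous latent variable, the encoders are unrestricted, and only their average norms are fixed. If $d$ is large and $\tau$ is at most a small multiple of $1/d$, then every global minimizer satisfies:
\begin{enumerate}
\item $\|U\|=\|V\|=1$ almost surely;
\item $U=V$ almost surely;
\item $U$ is uniform on $\Sph^{d-1}$.
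\end{enumerate}
With cosine similarity, the same holds for every $d\ge2$ and every $\tau>0$.
\end{informal}

These statements are exact at positive temperature. Our contributions are the following.
\begin{itemize}
\item We extend the theorem of \citet{wang} to two encoders (Theorem~\ref{thm:cos}).
\item We solve the problem of \citet{gui} for unrestricted encoders in large dimension, with a stability estimate (Theorem~\ref{thm:main}). For every $d\ge3$ the same conclusion holds among encoders whose positive pairs are not nearly orthogonal or obtuse. Constant norms stop being optimal once $\tau\ge2/(d-1)$ (Proposition~\ref{prop:hot}).
\item We show that the loss alone selects dimension $d-1$, and we give a condition on the function class under which exact dimension adaptation does occur (Corollaries~\ref{cor:fill} and~\ref{cor:adapt}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} fixes definitions and Section~\ref{sec:results} states the results. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and open questions. All proofs are in the appendix.

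\section{Normalizations and ideal representations}\label{sec:setup}

Throughout, $d\ge2$, the law of $(X,Y)$ is arbitrary, and encoders are bounded and measurable. No constant depends on the bound. We consider two normalizations, assuming that the denominators do not vanish:
\[
\text{cosine: }\ (U,V)=\Big(\frac{f(X)}{\|f(X)\|},\frac{g(Y)}{\|g(Y)\|}\Big),\qquad
\text{population: }\ (U,V)=\Big(\frac{f(X)}{\E\|f(X)\|},\frac{g(Y)}{\E\|g(Y)\|}\Big).
\]
Let $\Theta$ be uniform on $\Sph^{d-1}$.

\begin{definition}
The pair $(f,g)$ is \emph{ideal} if $(U,V)$ has the law of $(\Theta,\Theta)$.
\end{definition}

An ideal pair has loss $-2C_d(1/\tau)$, where
\[
C_d(x)=x-\log\E e^{x\Theta_1}.
\]
The function $C_d$ is increasing, and $C_d(x)\sim\frac{d-1}2\log x$ as $x\to\infty$. To quantify stability we use
\[
\Xi(u,v)=\min\Big\{1,\log^2\Big\|\frac{u+v}2\Big\|\Big\}+\frac{\|u\|+\|v\|-\|u+v\|}2 .
\]
This continuous function vanishes exactly when $u$ and $v$ lie on a common ray and their midpoint has norm one.

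\section{Global minimizers of the infoNCE loss}\label{sec:results}

\subsection{Two encoders on the sphere}

\begin{theorem}\label{thm:cos}
Under cosine normalization, for every $d\ge2$ and $\tau>0$,
\[
\calL(f,g,\tau)\ge-2C_d(1/\tau),
\]
with equality if and only if $(f,g)$ is ideal.
\end{theorem}

The proof bounds each of the two retrieval directions separately. In particular, whenever an ideal pair is available, no modality gap is globally optimal, at any temperature.

\subsection{The sphere emerges without being imposed}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, under population normalization, the following hold for all $d\ge K$ and $\tau\le1/(Kd)$.
\begin{enumerate}
\item (\textbf{sharp bound}) For all $f,g$,
\[
\calL(f,g,\tau)\ \ge\ -2C_d(1/\tau)+\frac{d-1}{50}\,\E\,\Xi(U,V).
\]
\item (\textbf{uniqueness}) $\calL(f,g,\tau)=-2C_d(1/\tau)$ if and only if $(f,g)$ is ideal.
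\item (\textbf{near-minimizers}) If $\calL(f_j,g_j,\tau)\to-2C_d(1/\tau)$, then $(U_j,V_j)\to(\Theta,\Theta)$ in law. The data distribution may vary with $j$.
\end{enumerate}
Moreover, for each $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that statements 1 and 2 hold for every $d\ge3$ and $\tau\le1/(K_\varepsilon d)$, among pairs with $\ip UV>\varepsilon(\|U\|+\|V\|)/2$ almost surely.
\end{theorem}

The theorem also applies to finite samples. With empirical mean norms, the training loss on $N$ pairs, in the form used by \citet{gui}, is \eqref{eq:loss} for the empirical distribution. It is therefore at least $-2C_d(1/\tau)$ for every $N$. If the encoders can assign arbitrary values to the samples, equidistributed points approach this bound as $N\to\infty$. By statement 3, the empirical laws of the minimizers then converge to that of $(\Theta,\Theta)$.

Say that $X$ and $Y$ \emph{share a continuous variable} if $a(X)=b(Y)$ almost surely for some real measurable $a,b$, and this variable has no atoms. The temperature range in Theorem~\ref{thm:main} is optimal up to the constant.

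\begin{proposition}\label{prop:hot}
Let $d\ge3$ and $\tau\ge2/(d-1)$, and suppose that $X$ and $Y$ share a continuous variable. Under population normalization, some pair has loss below $-2C_d(1/\tau)$. Hence no global minimizer has $\|U\|=\|V\|=1$ almost surely.
\end{proposition}

\subsection{Which dimension is selected?}\begin{corollary}\label{cor:fill}
In the setting of Theorem~\ref{thm:cos}, or of Theorem~\ref{thm:main} with $d\ge K$, the value $-2C_d(1/\tau)$ is attained by some encoders if and only if $X$ and $Y$ share a continuous variable. In that case every global minimizer has support $\Sph^{d-1}$, and the minimum decreases to $-\infty$ as $\tau\downarrow0$.
\end{corollary}

So a vanishing temperature, alignment and constant norms all come from the loss, but adaptation to $k^*$ does not. The example in Section~\ref{sec:example} has $k^*=d-1$ and cannot tell the difference. The theorem of \citet{gui} concerns a different notion of minimizer, and a dimension defined up to measurable injections. Since $\R^d$ and $\R$ are Borel isomorphic, that dimension is at most one for every Borel encoder. Corollary~\ref{cor:fill} shows that the geometric form of their claim needs a restriction on the encoders. Here is one that suffices.

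\begin{corollary}\label{cor:adapt}
Use population normalization, and let $d\ge m\ge K$ and $\tau\le1/(Km)$. Let $X$ and $Y$ be conditionally independent given $Z$. Let $\calH$ be a class of pairs $(f,g)$ for each of which $\E[f(X)\mid Z]$ lies in some $m$-dimensional subspace. Suppose that $\calH$ contains a pair with $U=V$ uniform on a great $(m-1)$-sphere. Then every minimizer over $\calH$ has this form, whatever $d$ is.
\end{corollary}

For instance, take linear encoders, $Z$ uniform on $\Sph^{m-1}$, and let each modality consist of $Z$ and its own bounded, centered, independent noise.

\subsection{Ideas of the proof}

We compare a two-encoder model with the single-encoder model given by the direction of $U+V$. On the sphere, a reflection makes this comparison valid for all pairs, and Theorem~\ref{thm:cos} follows in a few lines.

Off the sphere, a point acts at a temperature that depends on its norm. Symmetrizing the softmax kernel in the usual way loses too much, because the symmetrized problem can gain from all $d$ dimensions. The radial dimension is suppressed by the \emph{asymmetry} of the softmax, which prefers keys of larger norm. Lemma~\ref{lem:asym} turns this asymmetry into a gain in a quadratic energy, and Lemma~\ref{lem:pd} bounds that energy sharply when the temperature varies from point to point.

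This handles positively correlated pairs. Nearly orthogonal and obtuse pairs, such as those reported in Appendix~G.2 of \citet{gui}, lose an amount proportional to $d$. Finally, one such pair in the support of a minimizer would force a whole spherical cap to be nearly empty, which costs more than all such pairs could gain.

\section{Related work}\label{sec:related}

The closest results are those of \citet{wang} and \citet{gui}. \citet{zhao} give a self-contained proof that the uniform law is the unique minimizer when the two marginals are equal. The two-encoder statement is sometimes taken for granted, as in Appendix~E.2 of \citet{gui}, but we know of no earlier proof. The modality gap was documented by \citet{liang}. \citet{bangachev} characterize the zero-loss configurations of finitely many pairs as the temperature vanishes, and these can have a gap. Our results concern the population problem at each positive temperature. Under cosine similarity the raw norms are left undetermined \citep{ahnouch}; Theorem~\ref{thm:main} concerns the case in which they enter the loss.

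Several of our tools have antecedents. Sum and difference coordinates go back to \citet{minty}, and \citet{carlier} use them to estimate entropic transport costs. For symmetric kernels, the conclusion of Lemma~\ref{lem:asym} follows from the maximum diversity theorem of \citet{leinster}. Lemma~\ref{lem:pd} is a spherical counterpart of the variable-bandwidth Gaussian kernels of \citet{paciorek}. To our knowledge, the asymmetric and spherical versions are new.

\section{Discussion}\label{sec:discussion}

At low temperature, normalizing each representation loses nothing: the larger problem with only an average norm constraint has the same solutions. Those solutions use the whole sphere, so any lower dimension seen in trained models must come from the data noise, the function class or the optimizer.

Some cases remain open. The constant $K$ produced by our proof is large. For small $d$ we need positive pairs to be positively correlated, and we expect this condition to be removable. We also do not know whether normalizing by the root mean square norm makes ideal pairs optimal at all temperatures. Finally, our lower bounds hold for all data, but they identify the minimizers only when they can be attained or approached.

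\appendix

\section{Preliminaries}

\subsection{Notation}

Write $n=d-1$, $\beta=1/\tau$, $C=C_d$ and $\Lambda=2\beta C'(\beta)$. For a point $\omega=(u,v)\in\R^d\times\R^d$, put
\[
\frac{u+v}2=r\theta\quad(r\ge0,\ \|\theta\|=1),\qquad z=\frac{u-v}2,\qquad \zeta=\|z\|,\qquad s=\ip uv=r^2-\zeta^2,
\]
\[
\rho=\frac{\|u\|+\|v\|}2\ge r,\qquad y=\min\{1,\log^2r\},\qquad\text{so that}\quad \Xi=y+\rho-r .
\]
On these quantities a prime refers to a second point $\omega'$, and $t=\ip\theta{\theta'}$. For a compactly supported law $\mu$ and independent $\omega,\omega'\sim\mu$, let
\[
J_1(\mu)=-\E\log\E' e^{\beta\ip u{v'-v}},\qquad J_2(\mu)=-\E\log\E' e^{\beta\ip{u'-u}v},\qquad J=\frac{J_1+J_2}2 .
\]
Then $\calL=-2J$ at the law of $(U,V)$. The functional $J$ is weakly continuous on laws supported in a fixed compact set.

\subsection{The function $C$}

We use three classical formulas \citep{watson}. For $a\ge0$, the ratio $R_a=I_{a+1}/I_a$ of modified Bessel functions satisfies
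\begin{equation}\label{eq:bessel}
R_a(x)=\sum_{i\ge1}\frac{2x}{x^2+j_{a,i}^2},\qquad x\Big(\frac1{R_a}-R_a\Big)=2a+1+\frac{xR_a'}{R_a},
\end{equation}
where the $j_{a,i}$ are the positive zeros of the Bessel function of order $a$. The von Mises--Fisher kernel has the expansion
\begin{equation}\label{eq:vmf}
\kappa_x(t):=e^{C(x)-x(1-t)}=1+\sum_{\ell\ge1}\lambda_\ell(x)G_\ell(t),\qquad \lambda_\ell=\prod_{i=0}^{\ell-1}R_{d/2-1+i}>0,
\end{equation}
where $G_\ell(\ip\theta{\theta'})$ is the reproducing kernel of the spherical harmonics of degree $\ell$. Also $1-C'=R_{d/2-1}$.

\begin{lemma}\label{lem:C}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] The function $xC'(x)$ is nondecreasing, and
\[
\frac n2\Big(1-\frac n{2x}\Big)\le xC'(x)\le\frac n2,\qquad 1-\frac xn\le C'(x)\le1,\qquad C(x)\le\sqrt{2nx}.
\]
\item[(b)] If $\beta\ge10n$ and $\beta r^2\ge10n$, then $C(\beta r^2)\le C(\beta)+\Lambda(r-1)-ny/6$.
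\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $xC'(x)$ is the mean of $T=x(1-\Theta_1)$ under the law tilted by $e^{x\Theta_1}$. The density of $T$ is proportional to $T^{n/2-1}e^{-T}(1-T/(2x))^{n/2-1}$ on $(0,2x)$. Since $n\ge2$, these laws increase in likelihood ratio order, as $x$ grows, to the gamma law of mean $n/2$. This gives the monotonicity and $xC'\le n/2$.

Put $A=1-C'\in(0,1)$ and $W=xA'/A$. Then $W\ge0$, because $A'$ is a variance, and \eqref{eq:bessel} reads $x(1/A-A)=n+W$. Hence $A\le x/n$, and
\[
x(1-A)\ge\frac{nA}{1+A}\ge\frac{nA}2\ge\frac n2\Big(1-\frac n{2x}\Big).
\]
Integrating $C'\le\min\{1,n/(2x)\}\le\sqrt{n/(2x)}$ completes (a).

Differentiation gives $W'=(n+W)/x-(A+1/A)W$. Fix $x\ge10n$. On $[x/2,x]$ we have $A\ge0.9$, so $W'\ge n/x-2.02\,W$ there. It follows that $W(x)\ge0.49\,n/x$ and $x^2A'(x)\ge0.44\,n$. With $x=\beta r^2$,
\[
\frac{d^2}{dr^2}C(\beta r^2)=\frac{2xC'(x)-4x^2A'(x)}{r^2}\le-\frac n{2r^2}.
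\]
Integrating twice from $r=1$ gives $C(\beta r^2)\le C(\beta)+\Lambda(r-1)-\frac n2(r-1-\log r)$. Finally, $r-1-\log r\ge y/3$.
\end{proof}

\subsection{Midpoints and symmetric scaling}

\begin{lemma}\label{lem:mid}
\begin{enumerate}
\item[(a)] $\frac12(\ip u{v'}+\ip{u'}v)\ge rr'-\zeta\zeta'-rr'(1-t)$.
\item[(b)] Suppose that $r,r'>0$ and $s,s'\ge0$, and that either $s=s'$ or $\|u\|^2+\|v\|^2=\|u'\|^2+\|v'\|^2$. Then $\ip{u-u'}{v-v'}\le rr'\|\theta-\theta'\|^2$.
\item[(c)] For unit vectors $e,e'$ and $c,c'\ge0$, $\ip{e-e'}{ce-c'e'}=(c+c')(1-\ip e{e'})\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of (a) equals $rr't-\ip z{z'}$, and (c) follows by expanding. For (b),
\[
\ip{u-u'}{v-v'}=\|r\theta-r'\theta'\|^2-\|z-z'\|^2\le rr'\|\theta-\theta'\|^2+(r-r')^2-(\zeta-\zeta')^2 .
\]
Under either hypothesis, $|r^2-r'^2|=|\zeta^2-\zeta'^2|$. Also $r+r'\ge\zeta+\zeta'$, so $|r-r'|\le|\zeta-\zeta'|$.
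\end{proof}

\begin{lemma}\label{lem:scale}
Let $\vartheta(\omega)$ be any measurable unit vector, and let $x>0$. There is a bounded function $\psi$ such that
\[
\pi=\kappa_x(\ip\vartheta{\vartheta'})\,e^{-\psi-\psi'}\,\mu\otimes\mu
\]
has both marginals equal to $\mu$, and the following hold.
\begin{enumerate}
\item[(a)] $\E e^{-\psi}\le1$ and $\E\psi\ge0$. If $\E\psi=0$, then $\vartheta$ is uniform.
\item[(b)] Under $\pi$, the points $\omega,\omega'$ are conditionally i.i.d.\ given an auxiliary variable $\xi$.
\item[(c)] For $i=1,2$,
\[
J_i(\mu)\le C(x)-2\E\psi+\tfrac12\E_\pi\big[\beta\ip{u-u'}{v-v'}-x\|\vartheta-\vartheta'\|^2\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A positive continuous kernel on a compact probability space can be made doubly stochastic by multiplying by a positive continuous function of each variable, and these functions are unique up to a constant \citep{knopp}. For a symmetric kernel they may therefore be taken equal. Applied to the law of $\vartheta$, this gives $\psi$.

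By \eqref{eq:vmf}, the total mass of $\pi$ satisfies $1\ge(\E e^{-\psi})^2\ge e^{-2\E\psi}$. If $\E\psi=0$, then $\psi=0$ almost surely and every nonconstant spherical harmonic of $\vartheta$ has mean zero. This proves (a). Part (b) holds because $\kappa_x(\ip\vartheta{\vartheta'})$ is a constant multiple of $\int_{\R^d}e^{-x\|\vartheta-\xi\|^2}e^{-x\|\vartheta'-\xi\|^2}d\xi$.

For (c), Jensen's inequality gives
\[
\log\E' e^{\beta\ip u{v'-v}}\ge\E_\pi\big[\beta\ip u{v'-v}+\psi+\psi'-\log\kappa_x(\ip\vartheta{\vartheta'})\,\big|\,\omega\big].
\]
Take expectations and use the symmetry of $\pi$. The case $i=2$ is the same.
\end{proof}

\section{Proof of Theorem~\ref{thm:cos}}

Here $u$ and $v$ are unit vectors. Reflect $v$ whenever it makes an obtuse angle with $u$: set $\tilde v=v+cu$, where $c=2\max\{-s,0\}$. Then $\|\tilde v\|=1$ and $\ip u{\tilde v}=|s|$. Write $(u+\tilde v)/2=\tilde r\vartheta$, where $\|\vartheta\|=1$ and $0<\tilde r\le1$. By Lemma~\ref{lem:mid}(b) and (c),
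\[
\ip{u-u'}{v-v'}\le\tilde r\tilde r'\|\vartheta-\vartheta'\|^2-(c+c')(1-\ip u{u'})\le\|\vartheta-\vartheta'\|^2 .
\]
Lemma~\ref{lem:scale}(c) with $x=\beta$ now gives $J_i(\mu)\le C(\beta)$ for $i=1,2$.

If equality holds, then $\vartheta$ is uniform, and the last display is an equality $\pi$-almost surely, hence $\mu\otimes\mu$-almost surely. Since $\vartheta\ne\vartheta'$ almost surely, we get $\tilde r=1$, that is, $u=\tilde v=\vartheta$. Then $c=0$ as well, so $u=v=\vartheta$. The converse is immediate. \qed

\section{Two lemmas on kernels}

\begin{lemma}[Asymmetric kernels]\label{lem:asym}
Let $k>0$ and $H$ be kernels on a finite set. Suppose that for each pair $(\omega,\omega')$ there is $\delta\in\R$ such that, with $\alpha=1/(1+e^{2\delta})$ and $\bar\alpha=1-\alpha$,
\[
H(\omega,\omega')\le e^{-3\delta^2}\,k(\omega,\omega')^{\alpha}\,k(\omega',\omega)^{\bar\alpha}.
\]
Then, with both minima taken over probability measures,
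\[
\min_\mu\,\exp\big(\E\log\E' k(\omega,\omega')\big)\ \ge\ \min_\nu\iint H\,d\nu\,d\nu .
\]
\end{lemma}

\begin{proof}
Let $\mu$ attain the minimum on the left. By rescaling $k$ and $H$, assume that this minimum is $1$. Put
\[
\phi(\omega)=\log\E' k(\omega,\omega'),\qquad m(\omega)=\E'\big[k(\omega',\omega)e^{-\phi(\omega')}\big].
\]
Then $\E\phi=0$ and $\E m=1$. The derivative of $\E\phi$ with respect to the mass at $\omega$ is $\phi+m$. It is constant on the support of $\mu$, so $\phi=1-m$ there. Consequently
\[
M(\omega,\omega'):=k(\omega,\omega')\,e^{m-1}/m'\qquad\text{satisfies}\qquad\iint M\,d\mu\,d\mu=1,
\]
as one sees by integrating first over $\omega$. By the weighted inequality of arithmetic and geometric means,
\[
\frac{M(\omega,\omega')+M(\omega',\omega)}2\ \ge\ k(\omega,\omega')^{\alpha}k(\omega',\omega)^{\bar\alpha}\cdot\frac{e^{\alpha(m-1)}m^{-\bar\alpha}\;e^{\bar\alpha(m'-1)}m'^{-\alpha}}{(2\alpha)^\alpha(2\bar\alpha)^{\bar\alpha}} .
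\]
The numerator is smallest at $m=e^{2\delta}$ and $m'=e^{-2\delta}$, where it equals $e^{-2\delta\tanh\delta}$. The denominator equals $e^{\delta\tanh\delta}/\cosh\delta$. So the fraction is at least $e^{-3\delta^2}$, and $\iint H\,d\mu\,d\mu\le1$.
\end{proof}

\begin{lemma}[Variable temperature]\label{lem:pd}
Let $d\ge3$ and $B(x,x')=\big((x^{-4}+x'^{-4})/2\big)^{-1/4}$. Then
\[
\big((x,\theta),(x',\theta')\big)\ \longmapsto\ \kappa_{B(x,x')}(\ip\theta{\theta'})-1
\]
is a positive semidefinite kernel on $(0,\infty)\times\Sph^{d-1}$.
\end{lemma}

\begin{proof}
We claim that $p\mapsto R_a(p^{-1/4})$ is completely monotone for $a\ge\frac12$. Given the claim, each $\lambda_\ell(p^{-1/4})$ is completely monotone, and hence is the Laplace transform of a positive measure. Evaluating it at $p=(x^{-4}+x'^{-4})/2$ shows that $\lambda_\ell(B(x,x'))$ is positive semidefinite. The lemma then follows from \eqref{eq:vmf} and the Schur product theorem.

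To prove the claim, let $R=R_a$ and let $x$ be complex. The series in \eqref{eq:bessel} shows that $R$ maps the right half-plane into itself. The Schwarz--Pick lemma gives $|R'(x)|\le\operatorname{Re}R(x)/\operatorname{Re}x$. Thus $|xR'/R|\le\sqrt2$ in the sector $0\le\arg x\le\pi/4$.

By \eqref{eq:bessel}, $x(1/R-R)$ then lies in the disc of radius $\sqrt2$ about $2a+1\ge2$. This shows that $R$ is bounded in the sector, and that $x(1/R-R)$ has argument in $[-\pi/4,\pi/4]$. On the ray $\arg x=\pi/4$ we obtain
\[
0\ge\operatorname{Im}(1/R-R)=-(1+|R|^{-2})\operatorname{Im}R .
\]
On the positive axis $\operatorname{Im}R=0$. The maximum principle for bounded harmonic functions now gives $\operatorname{Im}R\ge0$ throughout the sector.

So $R(p^{-1/4})$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Any such function is a Stieltjes function, and in particular is completely monotone \citep[Chapters 2 and 7]{schilling}.
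\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Assume $\beta\ge600n$, so that $0.99\,n\le\Lambda\le n$. Define
\[
P(\omega)=C(\beta)+\Lambda(\rho-1)-\frac n{100}\,\Xi,\qquad F(\mu)=\E P-J(\mu).
\]
We will prove that
\begin{equation}\label{eq:goal}
F(\mu)\ge0\quad\text{for every compactly supported law }\mu .
\end{equation}
This gives statement 1, because $\E\rho=1$ under population normalization. By continuity we may assume that $\mu$ is finitely supported in Steps 1--3.

We use two simple facts. Since $\Xi\le1+\rho$,
\begin{equation}\label{eq:Plow}
P\ge C(\beta)+n(0.98\rho-1.01).
\end{equation}
If $\mu=\sum_ip_i\mu_i$ is a mixture, then $\E'\ge p_i\E'_{\mu_i}$ on positive functions, so
\begin{equation}\label{eq:mix}
F(\mu)\ \ge\ \sum_ip_i\big(F(\mu_i)+\log p_i\big)\ \ge\ -\log\sum_ie^{-F(\mu_i)} .
\end{equation}
Let $\calG_\varepsilon=\{\omega:s>\varepsilon\rho\}$. The proof has four steps.
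\begin{itemize}
\item \textbf{Step 1}: $F\ge0$ for laws on $\calG_\varepsilon$, with a gain if a cap is empty.
\item \textbf{Step 2}: $F\ge n/6$ for laws on the complement of $\calG_{1/100}$.
\item \textbf{Step 3}: $F\ge0$ for all laws.
\item \textbf{Step 4}: equality and near-equality.
\end{itemize}

\subsection{Step 1: positively correlated pairs}

\begin{lemma}\label{lem:good}
For each $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that, if $d\ge3$, $\beta\ge K_\varepsilon d$ and $\mu$ is finitely supported in $\calG_\varepsilon$, then
\[
F(\mu)\ge\frac n{20}\,\E\,\Xi .
\]
If in addition $\ip e\theta\le1/20$ on the support for some unit vector $e$, then $F(\mu)\ge\log(1+e^{-d/25}/80)$.
\end{lemma}

\begin{proof}
On $\calG_\varepsilon$ we have $r^2\ge s>\varepsilon r$, so $r>\varepsilon$ and $s>\varepsilon^2$. Let $Q=C(\beta r^2)+y/10$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mid}(a),
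\begin{equation}\label{eq:k}
\E Q-J(\mu)\ge\E\log\E' k,\qquad \log k(\omega,\omega')=\beta(rr'-\zeta\zeta'-s)-\beta rr'(1-t)+Q .
\end{equation}
Put $B=B(\beta r^2,\beta r'^2)$ and $\kappa=\kappa_B(t)$. We will apply Lemma~\ref{lem:asym} with
\[
H=e^{(y+y')/20}\Big(\kappa-\frac{y+y'}{100}\Big),\qquad \delta=\frac12\log\frac s{s'},\qquad \alpha=\frac{s'}{s+s'} .
\]

\emph{The gain from asymmetry.} Write $r=\sqrt s\cosh\eta$ and $\zeta=\sqrt s\sinh\eta$. Set
\[
\Delta=|\delta|+|\eta-\eta'|,\qquad h=\cosh\Delta-1\ge\Delta^2/2,\qquad L=|\log(r/r')|,\qquad S=\beta\min\{s,s'\}.
\]
Since $\log\cosh$ is $1$-Lipschitz, $L\le\Delta$. The inequality $\cosh(a+b)-1\le2(\cosh a\cosh b-1)$ gives
\[
\beta\big(rr'-\zeta\zeta'-\alpha s-\bar\alpha s'\big)=\frac{2\beta ss'}{s+s'}\big(\cosh\delta\,\cosh(\eta-\eta')-1\big)\ge\frac{Sh}2 .
\]
By Lemma~\ref{lem:C}(a), $Q$ is $d$-Lipschitz in $\log r$, and $C$ is increasing and convex in $\log x$. Also $B=\beta rr'(\cosh4L)^{-1/4}\le\beta rr'$. Hence
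\[
\alpha Q+\bar\alpha Q'=\frac{Q+Q'}2-\frac{\tanh\delta}2(Q-Q')\ge C(B)+\frac{y+y'}{20}-dh .
\]
Let $T=B(1-t)$, so that $\kappa=e^{C(B)-T}$. Expanding in powers of $\cosh L-1$ shows that $\cosh4L\le(1+4(\cosh L-1))^4$. Therefore $\beta rr'(1-t)\le T+4T(\cosh L-1)$. Finally, $3\delta^2\le6h$, and $S\ge\varepsilon^2\beta\ge4(d+6)$ for large $K_\varepsilon$. Together these bounds give
\begin{equation}\label{eq:point}
e^{-3\delta^2}k(\omega,\omega')^\alpha k(\omega',\omega)^{\bar\alpha}\ \ge\ e^{(y+y')/20}\,\kappa\,\exp\Big(\frac{Sh}4-4T(\cosh L-1)\Big).
\end{equation}

\emph{Comparison with $H$.} If $T\le S/16$, the last exponent is nonnegative, so \eqref{eq:point} is at least $H$. Suppose that $T>S/16$. Since $B\le2^{1/4}\beta\min\{r,r'\}^2$, for large $K_\varepsilon$ we have
\[
C(B)\le\sqrt{2nB}\le2\sqrt{n\beta}\,\min\{r,r'\}\le\frac2\varepsilon\sqrt{\frac n\beta}\,S\le\frac S{32}.
\]
Thus $\kappa\le e^{-T/2}$. Moreover $T>\varepsilon^2\beta/16$ is large, and $\min\{1,L^2\}\le2(y+y')$. It follows that
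\[
\kappa\big(1-e^{-4T(\cosh L-1)}\big)\le4Te^{-T/2}\min\{1,L^2\}\le\frac{y+y'}{100}.
\]
So \eqref{eq:point} is at least $H$ in this case too.

\emph{The energy of $H$.} Let $\Phi$ be the minimum of $\iint(\kappa-1)\,d\nu\,d\nu$ over probability measures on the support of $\mu$. By Lemma~\ref{lem:pd}, $\Phi\ge0$. For any such $\nu$, put $M=\E_\nu e^{y/20}\ge1+\E_\nu y/20$. Then
\[
\iint H\,d\nu\,d\nu\ \ge\ M^2(1+\Phi)-\frac M{25}\,\E_\nu y\ \ge\ 1+\Phi .
\]
Lemma~\ref{lem:asym} and \eqref{eq:k} give $J(\mu)\le\E Q-\log(1+\Phi)$. By Lemma~\ref{lem:C}(b), $Q\le C(\beta)+\Lambda(r-1)-ny/10$. Therefore
\[
F(\mu)\ge\Lambda\,\E(\rho-r)+\frac n{10}\E y-\frac n{100}\E\,\Xi+\log(1+\Phi)\ge\frac n{20}\E\,\Xi+\log(1+\Phi).
\]

\emph{An empty cap.} Suppose that $\ip e\theta\le1/20$ on the support. Let $\chi$ be the uniform law on the cap $\{\ip e\theta\ge1/10\}$, placed at $x=\beta$. The density of $\Theta_1$ at $b$ is at least $\frac12(1-b^2)^{(d-3)/2}$. Integrating over $[0.1,0.2]$ shows that the cap has measure $a\ge e^{-d/25}/20$.

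Between the support and the cap we have $\|\theta-\theta'\|\ge1/20$ and $B\ge\varepsilon^2\beta$. Hence $\kappa\le\exp(\sqrt{2nB}-B/800)\le1/2$ there, for large $K_\varepsilon$. For the positive semidefinite form with kernel $\kappa-1$, this gives $\ip\nu\chi\le-1/2$. Also $\ip\chi\chi\le1/a$, because $\kappa_\beta$ has mean one on the sphere. The Cauchy--Schwarz inequality yields $\Phi\ge a/4$.
\end{proof}

\subsection{Step 2: nearly orthogonal and obtuse pairs}

\begin{lemma}\label{lem:crude}
Let $a,b>0$ and $c\ge0$. If $\|u\|\le a$, $\|v\|\le b$ and $\ip uv\le c\|u\|$ on the support of $\mu$, then
\[
J_1(\mu)\le C\big(\beta a(b/2+c)\big)+4 .
\]
\end{lemma}

\begin{proof}
Let $e=u/\|u\|$, or any unit vector orthogonal to $v$ if $u=0$. Put $\tilde v=v+(c-\ip ev)e$ and $R=\sqrt{b^2+c^2}$. The pairs $(Re,\tilde v)$ all have inner product $Rc$. Their midpoints are nonzero and have squared norm at most $R(R+c)/2$. Let $\vartheta$ be the direction of the midpoint, and set $D=\ip e{v-v'}$ and $D'=\ip{e'}{v'-v}$. By Lemma~\ref{lem:mid}(c) and (b),
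\[
D+D'\le\ip{e-e'}{\tilde v-\tilde v'}\le\frac{R+c}2\|\vartheta-\vartheta'\|^2\le(b/2+c)\|\vartheta-\vartheta'\|^2 .
\]
Let $x=\beta a(b/2+c)$. On the event $\mathcal A=\{D\le D'\}$ we therefore have $e^{\beta\ip u{v'-v}}\ge e^{-C(x)}\kappa_x(\ip\vartheta{\vartheta'})$. With $\psi$ and $\pi$ from Lemma~\ref{lem:scale}, the Cauchy--Schwarz inequality gives
\[
\E' e^{\beta\ip u{v'-v}}\ge e^{\psi-C(x)}\,\E_\pi[e^{\psi'}\mathbf 1_{\mathcal A}\mid\omega]\ge e^{\psi-C(x)}\,\frac{\pi(\mathcal A\mid\omega)^2}{\E_\pi[e^{-\psi'}\mid\omega]} .
\]
Take logarithms and expectations. By Lemma~\ref{lem:scale}(a) and Jensen's inequality, $J_1\le C(x)+2\E\log(1/p)$, where $p=\pi(\mathcal A\mid\omega,\xi)$.

Given $\xi$, the two points are i.i.d., and every pair belongs to $\mathcal A$ in at least one order. If the set $\{p\le q\}$ has conditional mass $M$, it follows that $M^2/2\le Mq$. Thus $\mathbb P(p\le q)\le2q$, and $\E\log(1/p)\le1+\log2<2$.
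\end{proof}

Now let $\mu$ be supported in $\{s\le\rho/100\}$. Divide this set into cells, indexed by $a,b\in\{\frac1{100},\frac2{100},\dots\}$, on which
\[
a-\tfrac1{100}\le\|u\|<a,\qquad b-\tfrac1{100}\le\|v\|<b .
\]
On a cell, $\ip uv\le c\|u\|$ with $c=(a+b)/(100a)$. Indeed, if $a=1/100$ then $c\ge\|v\|$, and otherwise $\|u\|\ge a/2$. Put $\bar\rho=(a+b)/2$. Lemma~\ref{lem:crude} and its mirror image show that any law $\mu_{a,b}$ on the cell has $J\le C(\beta X)+4$ whenever $X\ge\bar\rho^2/2+\bar\rho/50$.

We may take $X=0.6\,e^{1.9(\bar\rho-1)}$, since $\bar\rho^2e^{-1.9(\bar\rho-1)}\le1.01$ and $\bar\rho\, e^{-1.9(\bar\rho-1)}\le1.3$. This $X$ is at least $1/12$. Integrating the bounds on $C'$ in Lemma~\ref{lem:C}(a), we get
\[
C(\beta X)\le C(\beta)+\frac n2\log X+\frac{n^2}{4\beta X}\le C(\beta)+n(0.95\bar\rho-1.2).
\]
On the cell, \eqref{eq:Plow} gives $P\ge C(\beta)+n(0.98\bar\rho-1.02)$. Hence $F(\mu_{a,b})\ge n(0.03\bar\rho+0.18)-4$. Summing the geometric series in \eqref{eq:mix}, we conclude that, for all large $d$,
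\begin{equation}\label{eq:bad}
F(\mu)\ge n/6\quad\text{whenever $\mu$ is supported outside }\calG_{1/100}.
\end{equation}

\subsection{Step 3: arbitrary laws}

Fix $\varepsilon=10^{-6}$, and let $d$ and $\beta/d$ be large. By Step 1, \eqref{eq:bad} and \eqref{eq:mix}, every finitely supported law has $F\ge-\log2$. Suppose that \eqref{eq:goal} fails on some finite set. Let $\mu$ minimize $F$ among laws on that set, so that $F(\mu)<0$. By Step 1, the support of $\mu$ contains a point $\omega_0=(u_0,v_0)$ outside $\calG_\varepsilon$.

\emph{The point $\omega_0$ empties a half-space.} Let
\[
j(\omega)=\beta s-\tfrac12\log\E' e^{\beta\ip u{v'}}-\tfrac12\log\E' e^{\beta\ip{u'}v}.
\]
As in Lemma~\ref{lem:asym}, the derivative of $F$ with respect to the mass at $\omega$ is $P-j+m$, for a function $m>0$ with $\E m=1$. On the support this derivative equals $F(\mu)+1$, so $j\ge P-1$ there. Lemma~\ref{lem:C}(a) gives $C(\beta)\ge\frac n4\log(\beta/n)$, and then \eqref{eq:Plow} gives $j(\omega_0)\ge n$. Since $2s_0\le\varepsilon(\|u_0\|+\|v_0\|)$,
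\[
2n\le\big[\beta\varepsilon\|u_0\|-\log\E e^{\beta\ip{u_0}v}\big]+\big[\beta\varepsilon\|v_0\|-\log\E e^{\beta\ip u{v_0}}\big].
\]
By symmetry we may assume that the first bracket is at least $n$. Then $u_0\ne0$. With $e=u_0/\|u_0\|$, Markov's inequality gives
\[
\mu\{\ip ev\ge\varepsilon\}\le e^{-n}.
\]

\emph{Almost all of the mass is well aligned.} Let $p$ be the mass outside $\calG_{1/100}$. Step 1, \eqref{eq:bad}, \eqref{eq:mix} and the bound $(1-p)\log(1-p)\ge-p$ give
\[
0>F(\mu)\ge\frac n{20}\,\E\big[\Xi\,\mathbf 1_{\calG_{1/100}}\big]+p\Big(\frac n6-1+\log p\Big).
\]
The last term is at least $-e^{-n/6}$, and it is negative only if $p<e^{1-n/6}$. Hence, for large $d$, the set
\[
\mathcal E=\calG_{1/100}^{\,c}\cup\{\Xi>\varepsilon\}\cup\{\ip ev\ge\varepsilon\}
\]
has mass $q\le e^{-n/7}$.

\emph{The remaining mass avoids a cap.} Outside $\mathcal E$ we have $\|v\|\ge s/(2\rho)>1/200$. Writing $\hat v=v/\|v\|$,
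\[
\varepsilon\ge\rho-r\ge\tfrac12\big(\|v\|-\ip v\theta\big)=\tfrac14\|v\|\,\|\hat v-\theta\|^2 .
\]
Therefore $\ip e\theta\le200\varepsilon+\sqrt{800\varepsilon}<1/20$. The second part of Lemma~\ref{lem:good} applies to $\mu$ conditioned on $\mathcal E^c$. By \eqref{eq:mix},
\[
F(\mu)\ge(1-q)\log\big(1+e^{-d/25}/80\big)-q+q(\log q-\log2).
\]
Since $q\le e^{-n/7}$, the right side is positive for large $d$. This contradiction proves \eqref{eq:goal}.

\subsection{Step 4: equality and near-equality}

Suppose that $\E\rho=1$ and $J(\mu)=C(\beta)$. By \eqref{eq:goal}, $\Xi=0$ almost surely. So $r=1$, and $z$ is a multiple of $\theta$. In particular $\ip{u-u'}{v-v'}=\|\theta-\theta'\|^2-\|z-z'\|^2$. Lemma~\ref{lem:scale}(c), with $\vartheta=\theta$ and $x=\beta$, gives
\[
C(\beta)=J(\mu)\le C(\beta)-2\E\psi-\frac\beta2\,\E_\pi\|z-z'\|^2 .
\]
Hence $\theta$ is uniform and $z$ is almost surely constant. A constant vector that is a multiple of a uniform direction must be zero. So $u=v=\theta$, which proves statement 2.

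For statement 3, let $\mu_j$ be the law of $(U_j,V_j)$. Statement 1 gives $\E\,\Xi\to0$ and $F(\mu_j)\to0$. Thus $\rho\to1$ in probability, and also in $L^1$ because $\E\rho=1$. Let $\tilde\mu_j$ be $\mu_j$ conditioned on $\{\rho\le2\}$. By \eqref{eq:mix} and \eqref{eq:goal}, $F(\tilde\mu_j)\to0$. Every weak limit of $\tilde\mu_j$ therefore has $\rho=1$, $\Xi=0$ and $F=0$, so it has $J=C(\beta)$. By the previous paragraph it is the law of $(\Theta,\Theta)$.

For the last assertion of the theorem, Step 1 and approximation give \eqref{eq:goal} for laws carried by $\calG_\varepsilon$, for every $d\ge3$. The argument for equality is unchanged. \qed

\section{Proofs of the remaining results}

\subsection{Proof of Proposition~\ref{prop:hot}}

A variable without atoms can be mapped measurably to any law on $\R^d$. So for $p\in(0,1)$ we can arrange that $U=V$ equals $\Theta/p$ with probability $p$, and equals $0$ otherwise. Then $\E\|U\|=1$, and
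\[
J=p\Big[\frac\beta{p^2}-\log\big(1-p+p\,\E e^{\beta\Theta_1/p^2}\big)\Big]\ge p\,C(\beta/p^2).
\]
At $p=1$, the derivative of the right side is $C(\beta)-2\beta C'(\beta)$. This is negative when $\beta\le n/2$, because $C(\beta)<\beta$ and $C'(\beta)\ge1-\beta/n\ge1/2$. So $J>C(\beta)$ for $p$ slightly below one. By Theorem~\ref{thm:cos}, no pair with unit norms reaches such a value. \qed

\subsection{Proof of Corollary~\ref{cor:fill}}

A shared continuous variable can be mapped measurably to $\Theta$, which produces an ideal pair. Conversely, the first coordinate of an ideal pair is a shared continuous variable. The rest follows from the two theorems and the growth of $C_d$. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Let $\Pi$ be the orthogonal projection onto an $m$-dimensional subspace containing $\bar U=\E[U\mid Z]$, and let $\bar V=\Pi\,\E[V\mid Z]$. Conditional independence gives $\E\ip UV=\E\ip{\bar U}{\bar V}$. Both logarithmic terms in \eqref{eq:loss} can only decrease when $(U,V)$ is replaced by $(\bar U,\bar V)$. This follows from Jensen's inequality, applied to the exponential and to the logarithmic moment generating function. Since $\E\|\bar U\|\le1$ and $\E\|\bar V\|\le1$, inequality \eqref{eq:goal} in dimension $m$ yields
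\[
J(U,V)\le J(\bar U,\bar V)\le C_m(\beta).
\]
This value is attained in $\calH$ by assumption, so every minimizer attains it.

Equality forces $\E\|\bar U\|=\E\|\bar V\|=1$. By Theorem~\ref{thm:main}, $\bar U=\bar V$ is then uniform on the unit sphere of the subspace. Equality in Jensen's inequality for the exponential forces $\Pi V=\bar V$. Since $\E\|V\|=1$, this gives $V=\bar V$. The same argument then gives $\Pi U=\bar U$ and $U=\bar U$. \qed

\end{document}
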